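# A FIRST-ORDER CONVERGENCE PROOF FOR A DERIVATIVE-FREE ALGORITHM FOR LINEARLY CONSTRAINED FINITE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the global convergence theorem of Liuzzi, Lucidi and Sciandrone for their derivative-free minimax algorithm, which is based on exponential smoothing. The theorem assumes that the objective is radially unbounded on the feasible polyhedron and that the search directions, taken from a finite set, generate the cones of nearly feasible directions. It states that the smoothing parameter is reduced infinitely often, that the corresponding iterates have accumulation points, and that all these points are stationary. Our proof never differentiates the smoothing function. Stationarity follows from the tangent inequality for the scalar exponential, and the stepsizes are controlled by one telescoping inequality. As a consequence, the component functions need only one continuous derivative instead of two.

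*Key words:* Finite minimax problems, derivative-free linesearch, exponential smoothing, global convergence.

*AMS subject classifications:* 65K05, 90C47, 90C56

## 1. Introduction

Minimizing the largest of finitely many smooth functions from function values alone presents a basic difficulty. At a kink, the objective may increase along every direction of a positive spanning set even though the point is not stationary. In [1] this difficulty is overcome, under linear constraints, by sampling an exponential smoothing of the objective and tying the smoothing parameter $\mu$ to the square root of the stepsize. The main result of that paper (Proposition 4.3 and Corollary 4.4) is that the resulting method, Algorithm DF, produces an explicitly identified subsequence whose accumulation points are stationary.

The proof in [1] is of second order. It applies the mean value theorem to the smoothing function and then to its gradient, computes the Hessian, and bounds it by $O(1/\mu)$. A separate argument shows that the stepsizes vanish, by tracing each of them back to the last successful linesearch. The approach was extended to nonlinear constraints in [2]. Other smoothing direct search methods are studied in [3] and [4], and their analyses likewise rely on a Lipschitz constant for the gradient of the smoothing function. We refer to [5] for a survey.

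In this paper we show that no such estimate is needed for the theorem of [1]. A rejected trial step is an inequality between two sums of exponentials. Applying
$$e^u-e^v\le e^u(u-v) \tag{1}$$
to each term turns it into an inequality for difference quotients of the component functions, whose limit is the optimality condition. We obtain the full conclusion of [1], for the same algorithm and under the same hypotheses, except that $C^2$ is weakened to $C^1$. The proof uses only elementary calculus and compactness, and none of the cited results.

Several ingredients come from earlier work. The requirement that the sampling distances be $o(\mu)$, so that all directions share the same limiting multipliers, is the central idea of [1]. The treatment of nearly active constraints comes from [6]. A potential of the form "objective plus squared stepsize" is used in [7] for smooth unconstrained problems. Here we evaluate it after every linesearch instead of every iteration, which makes its decrease immediate. Inequality (1) is classical, and so is the stability of exponential weights under small changes of the exponents (see, e.g., [8]). Our contribution is to use these two facts in place of the differential analysis of the smoothing function.

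Section 2 introduces the problem and the smoothing. Section 3 gives a sufficient condition for stationarity. Section 4 recalls the algorithm and proves its convergence.

## 2. The problem and its smooth approximation

The problem under study is
$$\min_{x\in\mathcal F} f(x),\qquad f(x)=\max_{1\le j\le q}f_j(x), \tag{2}$$
where $\mathcal F=\{x\in\mathbb R^n: a_l^Tx\le b_l,\ l=1,\dots,m\}$ is nonempty.

**Assumption 1.** *Each $f_j$ belongs to $C^1(\mathbb R^n)$, and $f(x)\to+\infty$ as $\|x\|\to\infty$ with $x\in\mathcal F$.*

The sublevel sets of $f$ in $\mathcal F$ are then compact, and $f^\star=\min_{\mathcal F}f$ is finite. For $x\in\mathcal F$ and $\epsilon\ge0$, put
$$B(x)=\{j:f_j(x)=f(x)\},\qquad I(x;\epsilon)=\{l: b_l-a_l^Tx\le\epsilon\},$$
$$T(x;\epsilon)=\{d: a_l^Td\le0\ \text{ for all } l\in I(x;\epsilon)\},\qquad T(x)=T(x;0).$$
As in [1], a point $\bar x\in\mathcal F$ is called *stationary* if the directional derivative of $f$ is nonnegative along all feasible directions, that is,
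$$\max_{j\in B(\bar x)}\nabla f_j(\bar x)^Td\ge0\qquad\text{for all } d\in T(\bar x). \tag{3}$$

For $\mu>0$, the smoothing function is
$$f(x,\mu)=\mu\ln\sum_{j=1}^q e^{f_j(x)/\mu}=f(x)+\mu\ln\sum_{j=1}^q w_j(x,\mu),\qquad w_j(x,\mu)=e^{(f_j(x)-f(x))/\mu}.$$
The weights $w_j$ are positive and nondecreasing in $\mu$, and the largest of them equals $1$. The last logarithm is therefore nonnegative and nondecreasing in $\mu$, so that
$$f(x)\le f(x,\mu')\le f(x,\mu)\qquad\text{for } 0<\mu'\le\mu. \tag{4}$$

## 3. A derivative-free convergence condition

Each feasible iterate $x_k$ comes with a set of search directions, on which we make the same assumption as [1]. We write $\operatorname{cone}$ for the set of nonnegative linear combinations, with $\operatorname{cone}\emptyset=\{0\}$.

**Assumption 2.** *The sets $D_k=\{d_k^1,\dots,d_k^{r_k}\}$ are contained in one finite set of unit vectors. There are constants $r$ and $\bar\epsilon>0$ such that, for all $k$, we have $1\le r_k\le r$ and*
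$$\operatorname{cone}\big(D_k\cap T(x_k;\epsilon)\big)=T(x_k;\epsilon)\qquad\text{for all }\epsilon\in[0,\bar\epsilon].$$

The following result contains Proposition 3.3 of [1] and extends it to $C^1$ functions.

**Proposition 3.1.** *Let $\{x_k\}\subset\mathcal F$ converge to $\bar x$, let Assumptions 1 and 2 hold, and let $\{\mu_k\}$ and $\{\eta_k\}$ be positive sequences tending to zero. Suppose that, for all large $k$ and every $d\in D_k\cap T(\bar x)$, there are a point $y$ and a step $\xi>0$ such that*
$$f(y+\xi d,\mu_k)\ge f(y,\mu_k)-\eta_k\xi, \tag{5}$$
$$\|y-x_k\|+\xi\le\eta_k\mu_k. \tag{6}$$
*Then $\bar x$ is stationary.*

**Proof.** Choose $\epsilon\in(0,\bar\epsilon]$ smaller than every positive slack $b_l-a_l^T\bar x$. Then $I(x_k;\epsilon)=I(\bar x;0)$, and hence $T(x_k;\epsilon)=T(\bar x)$, for large $k$. By Assumption 2, we may pass to a subsequence on which $D_k\cap T(\bar x)$ is a fixed set $D$ with $\operatorname{cone}D=T(\bar x)$.

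We may also assume that $w_j(x_k,\mu_k)\to\bar w_j\ge0$ for each $j$, so that $\max_j\bar w_j=1$. If $j\notin B(\bar x)$, the exponent of $w_j(x_k,\mu_k)$ tends to $-\infty$, and so $\bar w_j=0$.

Fix $d\in D$, let $y_k,\xi_k$ satisfy (5) and (6), and set
$$z_k=y_k+\xi_kd,\qquad u_k^j=\frac{f_j(z_k)+\eta_k\xi_k-f(x_k)}{\mu_k},\qquad v_k^j=\frac{f_j(y_k)-f(x_k)}{\mu_k}.$$
Condition (5) says exactly that $\sum_j\big(e^{u_k^j}-e^{v_k^j}\big)\ge0$. Applying (1) and multiplying by $\mu_k/\xi_k$, we get
$$\sum_{j=1}^q e^{u_k^j}\left(\frac{f_j(y_k+\xi_kd)-f_j(y_k)}{\xi_k}+\eta_k\right)\ge0. \tag{7}$$
Since $f_j$ is $C^1$, $y_k\to\bar x$ and $\xi_k\to0$, the expression in parentheses tends to $\nabla f_j(\bar x)^Td$. Since $f_j$ is Lipschitz near $\bar x$, (6) gives $f_j(z_k)+\eta_k\xi_k=f_j(x_k)+o(\mu_k)$, and therefore
$$e^{u_k^j}=w_j(x_k,\mu_k)\,e^{o(1)}\to\bar w_j.$$
Thus (7) becomes, in the limit,
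$$\sum_{j\in B(\bar x)}\bar w_j\nabla f_j(\bar x)^Td\ge0.$$
The weights $\bar w_j$ do not depend on $d$, so this inequality extends from $D$ to $\operatorname{cone}D=T(\bar x)$. As the weights are nonnegative and not all zero, (3) follows. □

The only quantities compared at the scale $\mu_k$ are *values* of the functions $f_j$, which is why first-order smoothness suffices. Under Assumption 1 the gradient of $f(\cdot,\mu)$ need not even be locally Lipschitz, as the example $n=q=1$, $f_1(x)=|x|^{3/2}$ shows.

## 4. The derivative-free method and its global convergence

We restate the method of [1] in compact form. During the search from a point $y_k^i$ along $d_k^i$, a step $\alpha$ is called *acceptable* if
$$\alpha>0\qquad\text{and}\qquad f(y_k^i+\alpha d_k^i,\mu_k)\le f(y_k^i,\mu_k)-\gamma\alpha^2.$$

> **Algorithm DF**
>
> **Data.** $x_0\in\mathcal F$; $\ \tilde\alpha_0,\mu_0,\gamma>0$; $\ \theta,\delta\in(0,1)$.
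>
> For $k=0,1,\dots$, perform the following steps.
>
> **Step 1.** *(Directions)* Select $D_k$ in accordance with Assumption 2. Put $y_k^1=x_k$ and $\tilde\alpha_k^1=\tilde\alpha_k$.
>
> **Step 2.** *(Linesearches)* For $i=1,\dots,r_k$, let
> $$\bar\alpha_k^i=\sup\{t\ge0: y_k^i+td_k^i\in\mathcal F\},\qquad \alpha=\min\{\bar\alpha_k^i,\tilde\alpha_k^i\}.$$
>
> - *Failure.* If $\alpha$ is not acceptable, put $\alpha_k^i=0$ and $\tilde\alpha_k^{i+1}=\theta\tilde\alpha_k^i$.
> - *Success.* Otherwise expand: while $\alpha<\bar\alpha_k^i$ and $\min\{\bar\alpha_k^i,\alpha/\delta\}$ is acceptable, replace $\alpha$ by this minimum. Then put $\alpha_k^i=\tilde\alpha_k^{i+1}=\alpha$.
>
> In both cases put $y_k^{i+1}=y_k^i+\alpha_k^id_k^i$.
>
> **Step 3.** *(Updates)* Take any $x_{k+1}\in\mathcal F$ with $f(x_{k+1},\mu_k)\le f(y_k^{r_k+1},\mu_k)$, and put
> $$\tilde\alpha_{k+1}=\tilde\alpha_k^{r_k+1},\qquad \Delta_k=\max_{1\le i\le r_k}\max\{\tilde\alpha_k^i,\alpha_k^i\},\qquad \mu_{k+1}=\min\{\mu_k,\sqrt{\Delta_k}\}.$$

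By construction all trial points are feasible, and all $\tilde\alpha_k^i$ and $\mu_k$ are positive. We first consider the stepsizes.

**Proposition 4.1.** *Under Assumptions 1 and 2, every expansion terminates, $\{x_k\}$ is bounded, and $\Delta_k\to0$.*

**Proof.** By (4), an acceptable feasible step satisfies $\gamma\alpha^2\le f(y_k^i,\mu_k)-f^\star$. Hence an expansion cannot divide $\alpha$ by $\delta$ indefinitely.

Define
$$\Phi_k^i=f(y_k^i,\mu_k)+\gamma(\tilde\alpha_k^i)^2\ \ge\ f(y_k^i)\ \ge\ f^\star.$$
A success gives $\Phi_k^{i+1}\le f(y_k^i,\mu_k)$, and a failure gives $\Phi_k^{i+1}=f(y_k^i,\mu_k)+\gamma\theta^2(\tilde\alpha_k^i)^2$. In either case,
$$\Phi_k^{i+1}\le\Phi_k^i-\gamma(1-\theta^2)(\tilde\alpha_k^i)^2. \tag{8}$$
Moreover, $\Phi_{k+1}^1\le\Phi_k^{r_k+1}$ by Step 3 and (4). It follows that $f(x_k)\le\Phi_0^1$ for all $k$, so $\{x_k\}$ is bounded. Summing (8) gives $\sum_k\sum_{i=1}^{r_k}(\tilde\alpha_k^i)^2<\infty$. Since $\alpha_k^i\le\tilde\alpha_k^{i+1}$ and $\tilde\alpha_k^{r_k+1}=\tilde\alpha_{k+1}^1$, we conclude that $\Delta_k\to0$. □

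We can now prove the main result, which comprises Proposition 4.3 and Corollary 4.4 of [1].

**Proposition 4.2.** *Let Assumptions 1 and 2 hold, let $\{x_k\}$ and $\{\mu_k\}$ be generated by Algorithm DF, and let*
$$K=\{k:\mu_{k+1}<\mu_k\}.$$
*Then $K$ is infinite, $\{x_k\}_{k\in K}$ has accumulation points, and each of them is stationary for Problem (2). In particular, $\{x_k\}$ has a stationary limit point.*

**Proof.** By Proposition 4.1, $0<\mu_{k+1}\le\sqrt{\Delta_k}\to0$. Hence $K$ is infinite, and the bounded sequence $\{x_k\}_{k\in K}$ has accumulation points. Let $\bar x\in\mathcal F$ be any of them, and restrict $k$ to an infinite subset of $K$ along which $x_k\to\bar x$.

For $k\in K$, Step 3 gives $\Delta_k<\mu_k^2$. Thus, with $c=r+1/\delta$,
$$\|y_k^i-x_k\|+\Delta_k/\delta\le c\,\Delta_k\le c\,\mu_k^2,\qquad i=1,\dots,r_k. \tag{9}$$

Consider the indices $i$ with $d_k^i\in T(\bar x)$. The constraints active at $\bar x$ do not limit a move along the unit vector $d_k^i$. By (9), the other constraints have slack at $y_k^i$ bounded away from zero, uniformly in $i$, for large $k$. So $\bar\alpha_k^i$ is also bounded away from zero, and eventually $\bar\alpha_k^i>\Delta_k/\delta$.

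The linesearch is then not stopped by the boundary, and it ends by rejecting a step $\xi\in(0,\Delta_k/\delta]$. This step is $\tilde\alpha_k^i$ in a failure and $\alpha_k^i/\delta$ in a success. Rejection means that
$$f(y_k^i+\xi d_k^i,\mu_k)>f(y_k^i,\mu_k)-\gamma\xi^2.$$
Together with (9), this gives (5) and (6) with $y=y_k^i$ and $\eta_k=\gamma\Delta_k/\delta+c\mu_k\to0$. By Proposition 3.1, $\bar x$ is stationary. □
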